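\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}

\title{\bf An elementary proof of asymptotic normality and variance consistency in pseudo-expected estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incomplete records are often handled by replacing their contributions to an estimating equation with fitted conditional expectations. Bakoyannis, Mpofu, Broyles and Dixon showed that the resulting pseudo-expected estimating equations (PEEE) estimator is asymptotically normal when the estimating function is merely Lipschitz, and gave a closed-form variance estimator. Their proof, like the textbook proof for complete data, rests on Donsker theorems. We give a short proof whose only limit theorems are the ordinary law of large numbers and central limit theorem. The idea is to round the estimation error to a fixed relative precision. The possible rounded values are absolutely summable, so a supremum can be bounded by a sum. The argument also covers the Monte Carlo version of the estimator. We state three regularity properties that the original proof uses tacitly, and show by example that none can be omitted.
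\end{abstract}

\noindent{\it Keywords:} Lipschitz estimating function; Missing at random; Sandwich estimator; Two-stage estimation; $Z$-estimator.

\section{Introduction}

Large biomedical datasets usually have missing values, and their size can make repeated imputation and resampling expensive. The PEEE approach of \citet{Wang08} is a fast alternative. It fits a model for the incomplete variable and then solves the estimating equations averaged under that model. Its Monte Carlo version is type B multiple imputation \citep{Wang98,Robins00}. The main result of \citet[Theorem 2]{BMBD} is that the PEEE estimator is asymptotically normal and that a sandwich formula estimates its variance consistently.

For smooth estimating functions, such results follow from a Taylor expansion \citep[Section 6]{NM94}. \citet{BMBD} assume only a Lipschitz condition, and the difficulty is then to control an empirical process at a data-dependent parameter value. They do so by showing that two classes of functions are Donsker, using \citet{Kosorok08} and \citet{VW96}. The standard treatment for complete data is similar. It relies on the bracketing central limit theorem, which is proved by chaining \citep[Theorems 5.21 and 19.5, Example 19.7]{vdV98}. The recent machine-checked argument of \citet{GM26} takes this step as a hypothesis.

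The closest earlier argument is that of \citet[Lemma 3]{Huber67}, which avoids chaining and also allows discontinuous functions. Huber divides a neighborhood of the true value into $O(\log n)$ cubes of geometrically decreasing size. He bounds tail probabilities for the central value and for the oscillation on each cube, treats the innermost cube separately, and adds the probabilities. The geometric grid and the form of our Lemma~\ref{round} come from his work. The simplification is that, for Lipschitz functions, one sample mean bounds all the oscillations at once, while the whole infinite grid is absolutely summable. The grid therefore need not depend on $n$. No tail bounds, cutoff or case distinction are needed, and the step reduces to taking expectations in one inequality.

In this paper we use that inequality to prove all three theorems of \citet{BMBD}. One point about their statement should be made at the outset. The original proof uses three continuity and integrability properties that its list of conditions does not spell out. We record them as I1--I3 in Appendix A and indicate where that proof uses each. If any of them is dropped and the listed conditions are read literally, the main theorem is false (Appendix B). Asymptotic normality is proved, as in the original, without differentiability of the estimating function in the parameter of interest.

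\section{Methods}

\subsection{Notation and Data}

Write $X=(X^o,X^m)$, where $X^o$ is always observed and $X^m$ is observed only if $R=1$. Let $A$ be a vector of auxiliary variables and put $W=(X^o,A)$. The sample consists of $n$ independent copies $D_i$ of $D=(R,W,RX^m)$. The data are missing at random (MAR), meaning that $R$ and $X^m$ are independent given $W$. We use Euclidean and operator norms, and write $v^{\otimes2}=vv^\top$, $Pf=E[f(D)]$ and $\Pn f=n^{-1}\sum_i f(D_i)$.

\subsection{PEEE Approach}

The target $\theta_0\in\Theta\subset\mathbb{R}^d$ is the zero of $\Psi(\theta)=E[\psi_\theta(X)]$, where $\psi_\theta$ is an $\mathbb{R}^d$-valued estimating function for complete data. Given a model $F(\cdot\mid w;\gamma)$, $\gamma\in\Gamma$, for $X^m$ given $W=w$, define
\begin{align*}
m_{\theta,\gamma}(W)&=\int\psi_\theta(X^o,x)\,F(dx\mid W;\gamma),\\
\tilde\psi_{\theta,\gamma}(D)&=R\psi_\theta(X)+(1-R)m_{\theta,\gamma}(W),
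\end{align*}
and $\tilde\Psi_n(\theta;\gamma)=\Pn\tilde\psi_{\theta,\gamma}$. The first stage produces an estimator $\hat\gamma_n$ of $\gamma_0$ with influence function $\omega$, together with estimates $\hat\omega_i$ of $\omega_i=\omega(D_i)$. The PEEE estimator $\hat\theta_n$ is an approximate zero of $\tilde\Psi_n(\cdot\,;\hat\gamma_n)$.

The Monte Carlo version fixes $S\geq1$ and attaches independent uniform variables $U_1,\ldots,U_S$ to each observation. It replaces $m_{\theta,\gamma}(W)$ by
\[
\frac1S\sum_{j=1}^S\psi_\theta\big(X^o,F^{-1}(U_j\mid W;\gamma)\big).
\]
We denote the resulting estimating function by $\tilde\psi_{\theta,\gamma,S}$ and the estimator by $\hat\theta_{n,S}$.

\section{Asymptotic Properties and Variance Estimators}

The theorems are numbered as in \citet{BMBD}. Throughout we assume MAR and identifiability, and the conditions are understood to include I1 and I2. All of these are stated in Appendix A.

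\begin{theorem}
Under C1--C7, $\hat\theta_n\pto\theta_0$. Under C1--C6 and C7$'$, $\hat\theta_{n,S}\pto\theta_0$.
\end{theorem}

The two assertions are proved in Appendices A.1 and A.3. For the main theorem, let $\dot\Psi_{\theta_0}$ be the derivative of $\Psi$ at $\theta_0$, and define
\begin{align*}
G&=P\,\partial_\gamma\tilde\psi_{\theta_0,\gamma_0},
&\varphi&=\tilde\psi_{\theta_0,\gamma_0}+G\omega,\\
\hat G_n&=\Pn\partial_\gamma\tilde\psi_{\hat\theta_n,\hat\gamma_n},
&\hat\varphi_i&=\tilde\psi_{\hat\theta_n,\hat\gamma_n}(D_i)+\hat G_n\hat\omega_i.
\end{align*}
With $\dot\Psi_n=\Pn\partial_\theta\tilde\psi_{\hat\theta_n,\hat\gamma_n}$, the asymptotic variance and its estimator are
\[
\Omega=\dot\Psi_{\theta_0}^{-1}\big(P\varphi^{\otimes2}\big)\big(\dot\Psi_{\theta_0}^{-1}\big)^\top,
\qquad
\hat\Omega_n=\dot\Psi_n^{-1}\Big(\frac1n\sum_{i=1}^n\hat\varphi_i^{\otimes2}\Big)\big(\dot\Psi_n^{-1}\big)^\top.
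\]
The original formulas omit the transposes, which makes no difference for score equations.

\begin{theorem}
Under C1--C7 the following hold.
\begin{itemize}
\item[(a)] $\sqrt n(\hat\theta_n-\theta_0)=-\dot\Psi_{\theta_0}^{-1}\sqrt n\,\Pn\varphi+o_p(1)\dto N(0,\Omega)$.
\item[(b)] $\hat\Omega_n\pto\Omega$, where the derivative defining $\dot\Psi_n$ is assumed to satisfy I3.
\item[(c)] Even without I3, $\hat\Omega_n\pto\Omega$ if $\dot\Psi_n$ is replaced by the matrix with columns
\[
\sqrt n\big\{\tilde\Psi_n(\hat\theta_n+e_k/\sqrt n;\hat\gamma_n)-\tilde\Psi_n(\hat\theta_n;\hat\gamma_n)\big\},\qquad k=1,\ldots,d,
\]
where $e_k$ is the $k$th coordinate vector.
\end{itemize}
\end{theorem}

Appendix A.2 contains the proof. Parts (a) and (b) are the original theorem. Part (c) is a by-product, and applies the familiar device of numerical differentiation \citep{NM94,HMN15}.

\begin{theorem}
Under C1--C6 and C7$'$, Theorem 2 holds with $\hat\theta_{n,S}$ and $\tilde\psi_{\theta,\gamma,S}$ in place of $\hat\theta_n$ and $\tilde\psi_{\theta,\gamma}$ in all definitions and statements.
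\end{theorem}

This is proved in Appendix A.3.

\section{Discussion}

Lemma~\ref{round} replaces both Donsker classes and all three equicontinuity arguments in the original proof of Theorem 2. It is weaker than a Donsker theorem, since its error is $o_p(1+\sqrt n\|\theta-\theta_0\|)$ rather than $o_p(1)$. This costs nothing, because invertibility of $\dot\Psi_{\theta_0}$ absorbs the extra term, and it is what allows a single rounding to replace chaining. The other steps are classical and are written out to keep the proof self-contained. They are the finite-net uniform law of large numbers \citep{Jennrich69}, Lemma~\ref{plug} \citep[compare][Lemma 4.3]{NM94}, and the final inversion \citep[proof of Theorem 5.21]{vdV98}.

The proof uses neither boundedness of the data nor convexity of the parameter sets, and it differentiates $\Psi$ only at $\theta_0$. Correct specification serves only to transfer properties from $\psi_\theta$ to $\tilde\psi_{\theta,\gamma_0}$. The same proof therefore applies under misspecification, with pseudo-true values $(\theta^*,\gamma^*)$ in place of $(\theta_0,\gamma_0)$, once identifiability, C2, C4 and I1 are imposed on $\tilde\psi_{\theta,\gamma^*}$ and its mean.

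\begin{thebibliography}{99}

\bibitem[Bakoyannis et~al.(2022)]{BMBD}
Bakoyannis, G., P.~B. Mpofu, A. Broyles, and B.~E. Dixon (2022). Variance estimation in pseudo-expected estimating equations for missing data. arXiv:2204.09818.

\bibitem[Garc\'ia Meixide(2026)]{GM26}
Garc\'ia Meixide, C. (2026). Stochastic order symbols form a ring that Lean verifies. arXiv:2612.00203.

\bibitem[Hong et~al.(2015)]{HMN15}
Hong, H., A. Mahajan, and D. Nekipelov (2015). Extremum estimation and numerical derivatives. {\it Journal of Econometrics} 188, 250--263.

\bibitem[Huber(1967)]{Huber67}
Huber, P.~J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. {\it Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} 1, 221--233.

\bibitem[Jennrich(1969)]{Jennrich69}
Jennrich, R.~I. (1969). Asymptotic properties of non-linear least squares estimators. {\it Annals of Mathematical Statistics} 40, 633--643.

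\bibitem[Kosorok(2008)]{Kosorok08}
Kosorok, M.~R. (2008). {\it Introduction to Empirical Processes and Semiparametric Inference}. Springer.

\bibitem[Newey and McFadden(1994)]{NM94}
Newey, W.~K. and D. McFadden (1994). Large sample estimation and hypothesis testing. {\it Handbook of Econometrics} 4, 2111--2245.

\bibitem[Robins and Wang(2000)]{Robins00}
Robins, J.~M. and N. Wang (2000). Inference for imputation estimators. {\it Biometrika} 87, 113--124.

\bibitem[Tian and Royset(2025)]{TR25}
Tian, L. and J.~O. Royset (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

\bibitem[van der Vaart(1998)]{vdV98}
van der Vaart, A.~W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A.~W. and J.~A. Wellner (1996). {\it Weak Convergence and Empirical Processes}. Springer.

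\bibitem[Wang et~al.(2008)]{Wang08}
Wang, C.~Y., Y. Huang, E.~C. Chao, and M.~K. Jeffcoat (2008). Expected estimating equations for missing data, measurement error, and misclassification, with application to longitudinal nonignorable missing data. {\it Biometrics} 64, 85--95.

\bibitem[Wang and Robins(1998)]{Wang98}
Wang, N. and J.~M. Robins (1998). Large-sample theory for parametric multiple imputation procedures. {\it Biometrika} 85, 935--948.

\end{thebibliography}

\section*{Appendix A: Proofs}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

Functions are jointly Borel in parameters and data, so the suprema below are measurable once the probability space is completed. Identifiability means that $\Psi(\theta_0)=0$ and that $\Psi(\theta_n)\to0$ forces $\theta_n\to\theta_0$. The conditions of \citet{BMBD} are as follows.
\begin{itemize}
\item[C1.] $\Theta$ is bounded and convex, and $\theta_0$ is an interior point.
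\item[C2.] $\psi_\theta(x)$ is continuous in $\theta$ for every $x$. On a fixed ball about $\theta_0$ it is Lipschitz in $\theta$ with constant $\dot\psi(x)$, where $E[\dot\psi(X)^2]<\infty$.
\item[C3.] Each estimator solves its estimating equation up to an error $o_p(n^{-1/2})$.
\item[C4.] $\Psi$ is continuously differentiable at $\theta_0$, and $\dot\Psi_{\theta_0}$ is invertible.
\item[C5.] The law of $X^m$ given $W$ is $F(\cdot\mid W;\gamma_0)$, where $\gamma_0$ is interior to the bounded convex Euclidean set $\Gamma$. The vector $(X,A)$ is bounded.
\item[C6.] $\sqrt n(\hat\gamma_n-\gamma_0)=\sqrt n\,\Pn\omega+o_p(1)$, where $P\omega=0$ and $P\|\omega\|^2<\infty$. Also $n^{-1}\sum_i\|\hat\omega_i-\omega_i\|^2\pto0$.
\item[C7.] $m_{\theta,\gamma}(w)$ is continuously differentiable in $\gamma$ on compact sets.
\item[C7$'$.] The same holds for $\psi_\theta(x^o,F^{-1}(u\mid w;\gamma))$.
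\end{itemize}
The three tacit properties, and the places where the original proof needs them, are these.
\begin{itemize}
\item[I1.] The continuity in C2 extends to the closure $\bar\Theta$, and both $E\sup_\theta\|\psi_\theta(X)\|$ and $E\|\psi_{\theta_0}(X)\|^2$ are finite. (These underlie the Glivenko--Cantelli step in their A.1 and the central limit theorem in their A.2.)
\item[I2.] The derivative $\partial_\gamma\tilde\psi_{\theta,\gamma}(D)$ provided by C7 is almost surely continuous in $(\theta,\gamma)$ at $(\theta_0,\gamma_0)$. For $\theta\in\Theta$ and $\gamma$ in a fixed ball about $\gamma_0$, its norm is at most $K(D)$, where $PK^2<\infty$. (Their A.1 takes $K$ to be a constant, $C_2$. Their A.2 uses the continuity to expand the term $A''_{n,3}$.)
\item[I3.] The derivative $\partial_\theta\tilde\psi_{\theta,\gamma}(D)$ almost surely exists and is continuous at $(\theta_0,\gamma_0)$, and has an integrable bound on a fixed neighborhood of that point. At kinks it may be given any values compatible with this. (Their definition of $\hat\Omega_n$ uses the derivative, and the continuous mapping argument ending their A.2 uses its continuity. We need I3 only for part (b).)
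\end{itemize}
All three hold if $\psi$, $\partial_\gamma\tilde\psi$ and $\partial_\theta\tilde\psi$ are jointly continuous on the closures of the bounded sets in C1 and C5. For the Monte Carlo estimator, I2 and I3 refer to $\tilde\psi_{\theta,\gamma,S}$.

Put $f_\theta=\tilde\psi_{\theta,\gamma_0}$. By MAR and C5, $f_\theta(D)$ is the integral of $\psi_\theta$ against the conditional law of $X$ given $D$. Hence $Pf_\theta=\Psi(\theta)$. By Jensen's inequality and dominated convergence, $f_\theta$ inherits C2 and I1 outside a null set, with Lipschitz constant $L=E[\dot\psi(X)\mid D]$. By C6, I2 and the mean value inequality, with probability tending to one,
\begin{equation}\label{gam}
\|\tilde\psi_{\theta,\hat\gamma_n}-f_\theta\|\leq K\|\hat\gamma_n-\gamma_0\|\qquad\text{for all }\theta\in\Theta.
\end{equation}

\subsection{Proof of Theorem 1}

Let $\mu_r=\sup\{\|f_\theta-f_{\theta'}\|:\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\leq r\}$. Uniform continuity on $\bar\Theta$ and dominated convergence give $P\mu_r\to0$ as $r\downarrow0$. If $\Theta_r$ is a finite $r$-net of $\Theta$, then
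\[
\sup_{\theta\in\Theta}\|(\Pn-P)f_\theta\|\leq\max_{\theta\in\Theta_r}\|(\Pn-P)f_\theta\|+(\Pn+P)\mu_r\pto2P\mu_r .
\]
The left side is therefore $o_p(1)$. By C3 and \eqref{gam}, $\Pn f_{\hat\theta_n}\pto0$. Thus $\Psi(\hat\theta_n)\pto0$, and identifiability gives $\hat\theta_n\pto\theta_0$. \qed

\subsection{Proof of Theorem 2}

Choose $\delta\in(0,1]$ so that $f_\theta$ is $L$-Lipschitz on the ball $\|\theta-\theta_0\|\leq\delta$, and set
\[
Z_n(h)=\sqrt n(\Pn-P)(f_{\theta_0+h}-f_{\theta_0}).
\]

\begin{lemma}\label{round}
$\displaystyle E\sup_{\|h\|\leq\delta}\frac{\|Z_n(h)\|}{1+\sqrt n\|h\|}\to0$.
\end{lemma}

\begin{proof}
The Lipschitz bound and the formula for the variance of a sample mean give
\[
\|Z_n(h)-Z_n(t)\|\leq\sqrt n\,(\Pn L+PL)\|h-t\|,\qquad E\|Z_n(t)\|\leq(PL^2)^{1/2}\|t\|.
\]
Fix an integer $q\geq1$. If $2^{-j-1}<\|h\|\leq2^{-j}$, round each coordinate of $h$ toward zero to a multiple of $2^{-j}/q$. The result $t$ satisfies $\|t\|\leq\|h\|$ and $\|h-t\|\leq2\sqrt d\,\|h\|/q$. Let $T$ be the set of points so obtained from $0<\|h\|\leq\delta$. Each $j\geq0$ contributes at most $(2q+1)^d$ points, of norm at most $2^{-j}$, so $\sum_{t\in T}\|t\|<\infty$. For all $\|h\|\leq\delta$,
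\[
\frac{\|Z_n(h)\|}{1+\sqrt n\|h\|}\leq\frac{2\sqrt d}{q}(\Pn L+PL)+\sum_{t\in T}\frac{\|Z_n(t)\|}{1+\sqrt n\|t\|}.
\]
The right side does not involve $h$, and its expectation is at most
\[
\frac{4\sqrt d}{q}PL+(PL^2)^{1/2}\sum_{t\in T}\frac{\|t\|}{1+\sqrt n\|t\|}.
\]
As $n\to\infty$ the series tends to zero by dominated convergence. Now let $q\to\infty$.
\end{proof}

\begin{lemma}\label{plug}
Let $a_t(D)$ be almost surely continuous at $t_0$, with an integrable bound on a neighborhood of $t_0$. If $0\leq r_n\pto0$, then $\sup_{\|t-t_0\|\leq r_n}\|\Pn a_t-Pa_{t_0}\|\pto0$.
\end{lemma}

\begin{proof}
Put $\nu_r=\sup_{\|t-t_0\|\leq r}\|a_t-a_{t_0}\|$ for small $r>0$. When $r_n\leq r$, the supremum in the statement is at most $\Pn\nu_r+\|(\Pn-P)a_{t_0}\|\pto P\nu_r$. By dominated convergence, $P\nu_r\to0$ as $r\downarrow0$.
\end{proof}

\noindent{\it Part (a).} Let $\theta_n=\theta_0+h_n$ be any random sequence with $h_n\pto0$. Since $Pf_{\theta_0}=0$,
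\[
\sqrt n\,\tilde\Psi_n(\theta_n;\hat\gamma_n)
=\sqrt n\,\Pn f_{\theta_0}+\sqrt n\,\Pn(\tilde\psi_{\theta_n,\hat\gamma_n}-f_{\theta_n})+\sqrt n\,\Psi(\theta_n)+Z_n(h_n).
\]
By C7, I2, Lemma~\ref{plug} and C6, with probability tending to one the second term equals
\[
\Big(\int_0^1\Pn\partial_\gamma\tilde\psi_{\theta_n,\gamma_0+s(\hat\gamma_n-\gamma_0)}\,ds\Big)\sqrt n(\hat\gamma_n-\gamma_0)=G\sqrt n\,\Pn\omega+o_p(1).
\]
Applying C4 to the third term and Lemma~\ref{round} to the fourth, we obtain
\begin{equation}\label{lin}
\sqrt n\,\tilde\Psi_n(\theta_n;\hat\gamma_n)=\sqrt n\,\Pn\varphi+\dot\Psi_{\theta_0}\sqrt n\,h_n+o_p(1+\sqrt n\|h_n\|).
\end{equation}
Here $P\varphi=0$ and $P\|\varphi\|^2<\infty$, so $\sqrt n\,\Pn\varphi\dto N(0,P\varphi^{\otimes2})$. By Theorem 1 we may take $\theta_n=\hat\theta_n$, and then the left side is $o_p(1)$ by C3. Multiplying by $\dot\Psi_{\theta_0}^{-1}$ and taking norms gives $(1-o_p(1))\sqrt n\|h_n\|\leq O_p(1)$. The remainder in \eqref{lin} is therefore $o_p(1)$, which proves (a).

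\medskip
\noindent{\it Parts (b) and (c).} Lemma~\ref{plug} gives $\hat G_n\pto G$. By \eqref{gam}, with probability tending to one, for all $i$,
\begin{align*}
\|\hat\varphi_i-\varphi(D_i)\|\leq{}&L(D_i)\|\hat\theta_n-\theta_0\|+K(D_i)\|\hat\gamma_n-\gamma_0\|\\
&+\|\hat G_n\|\,\|\hat\omega_i-\omega_i\|+\|\hat G_n-G\|\,\|\omega_i\|.
\end{align*}
Each term has sample mean square $o_p(1)$, so $\epsilon_n^2=n^{-1}\sum_i\|\hat\varphi_i-\varphi(D_i)\|^2\pto0$. By the Cauchy--Schwarz inequality,
\[
\Big\|\frac1n\sum_{i=1}^n\hat\varphi_i^{\otimes2}-\Pn\varphi^{\otimes2}\Big\|\leq\epsilon_n^2+2\epsilon_n(\Pn\|\varphi\|^2)^{1/2}\pto0.
\]
Thus the middle factor of $\hat\Omega_n$ converges to $P\varphi^{\otimes2}$, and it remains to treat the estimate of $\dot\Psi_{\theta_0}$.

In (b), I3 and Lemma~\ref{plug} give $\dot\Psi_n\pto P\partial_\theta f_{\theta_0}$. This limit equals $\dot\Psi_{\theta_0}$ because $L$ dominates the difference quotients of $f_\theta$. In (c), subtract \eqref{lin} at $\hat\theta_n$ from \eqref{lin} at $\hat\theta_n+e_k/\sqrt n$. Both remainders are $o_p(1)$ by (a), so the $k$th column is $\dot\Psi_{\theta_0}e_k+o_p(1)$. Continuity of matrix inversion completes the proof. \qed

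\subsection{Proof of Theorem 3}

Include $U_1,\ldots,U_S$ in $D$. Let $X^{(j)}$ equal $X$ if $R=1$ and $(X^o,F^{-1}(U_j\mid W;\gamma_0))$ otherwise. By MAR and C5, each $X^{(j)}$ has the law of $X$. Hence
\[
f_\theta=\tilde\psi_{\theta,\gamma_0,S}=\frac1S\sum_{j=1}^S\psi_\theta(X^{(j)})
\]
has mean $\Psi(\theta)$ and inherits C2 and I1, with $L=S^{-1}\sum_j\dot\psi(X^{(j)})$. Appendices A.1 and A.2 now apply word for word, with C7$'$ in place of C7. This proves Theorem 3 and the second assertion of Theorem 1. \qed

\section*{Appendix B: Why I1--I3 cannot be omitted}

These examples play no part in the proofs. Examples 1 and 3 adapt the random-digit construction of \citet{TR25}.

Take $\Theta=\Gamma=(-1,1)$ and $\theta_0=\gamma_0=0$. Let $Y,\varepsilon,\xi_1,\xi_2,\ldots$ be independent symmetric signs, and let $R$ be an independent Bernoulli$(1/2)$ variable. Put $X^o=(Y,\sum_k3^{-k}\xi_k)$, which determines every $\xi_k$. The model is $X^m=\gamma+\varepsilon$, and $\hat\gamma_n$ is the complete-case mean of $X^m$, with $\hat\omega_i=\omega_i=2R_iX_i^m$. Bars denote sample means. Each example satisfies C1--C7 read literally, with $\Psi(\theta)=-\theta$, $\psi_0=Y$ and $G=0$, so that $\Omega=1$. Each construction of $\hat\theta_n$ succeeds with probability tending to one, and we set $\hat\theta_n=0$ when it fails.

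\medskip
\noindent{\it Example 1: without I1, part (a) fails.} Let
\begin{equation}\label{ex}
\psi_\theta=Y-\theta+\sum_k\xi_kb_k(\theta),
\end{equation}
where the $b_k$ are smooth bumps of height $3$ whose disjoint supports lie in $(1/2,1)$ and accumulate only at $1$. Then I2 and I3 hold. Almost surely some $k$ has $\xi_k=1$ in all $n$ observations, and $\tilde\Psi_n$ is positive at the peak of that bump. At $\theta=1/2$ it equals $\bar Y-1/2$. With probability tending to one there is thus an exact root $\hat\theta_n>1/2$.

\medskip
\noindent{\it Example 2: without I2, part (a) fails.} Let
\[
\psi_\theta=Y-\theta+\rho\big(\theta,(X^m)^2-1\big),\qquad\rho(\theta,v)=\frac{\theta v^2}{\theta^2+v^2},\qquad\rho(0,0)=0.
\]
The function $\rho$ is Lipschitz, and it is smooth in $v$ for each fixed $\theta$. Hence C2, C7 and I1 hold. With $v_\pm=\hat\gamma_n^2\pm2\hat\gamma_n$, the estimating equation is
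\[
\bar Y=\theta\{1-c_n(\theta)\},\qquad c_n(\theta)=\frac{1-\bar R}{2}\sum_\pm\frac{v_\pm^2}{\theta^2+v_\pm^2}\in[0,1-\bar R].
\]
Take an exact root, which satisfies $|\hat\theta_n|\leq|\bar Y|/\bar R=O_p(n^{-1/2})$. Each of $\sqrt n\,v_\pm$ has a nondegenerate normal limit, so $1/c_n(\hat\theta_n)=O_p(1)$. Every subsequential limit $(Z,Z')$ of $\sqrt n(\bar Y,\hat\theta_n)$ therefore has $Z\sim N(0,1)$ and $|Z'|>|Z|$ almost surely. Thus $Z'$ is not $N(0,1)$.

\medskip
\noindent{\it Example 3: without I3, part (b) fails even when the derivative exists everywhere.} For $n\geq2$, choose a finite set $B_n\subset[-n^{-1/4},n^{-1/4}]\setminus\{0\}$ with at least $3^n$ members within $1/n$ of each point of that interval. The union of these sets, enumerated without repetition as $s_1,s_2,\ldots$, accumulates only at $0$. In \eqref{ex}, take smooth $b_k$ supported on disjoint intervals about the $s_k$, of radius at most $|s_k|/2$, with
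\[
b_k(s_k)=0,\qquad b_k'(s_k)=\tfrac12,\qquad|b_k'|\leq\tfrac12,\qquad|b_k(\theta)|\leq\theta^2.
\]
Then $\psi_\theta$ is Lipschitz and everywhere differentiable in $\theta$, and I1 and I2 hold. Let $\hat\theta_n$ be the first $s_k\in B_n$ within $1/n$ of $\bar Y$ for which $\xi_k=1$ in all $n$ observations. The probability that there is none is at most
\[
\Pr(|\bar Y|>n^{-1/4})+(1-2^{-n})^{3^n}\to0.
\]
When there is one, $\psi_{\hat\theta_n}(X_i)=Y_i-\hat\theta_n$, so $|\tilde\Psi_n(\hat\theta_n;\hat\gamma_n)|\leq1/n$ and C3 holds. However, $\dot\Psi_n=-1/2$, and hence $\hat\Omega_n\pto4\neq\Omega$.

\end{document}
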